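\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{idconst}{Identifiability constraint}

\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{Consistency of mixed-type PCA from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Heinonen and Virta (2026), which states that seventeen closed-form estimators are consistent for the latent means and covariances in a model for continuous, positive, count and binary data. The original proof evaluates sixteen moments case by case and then solves for the parameters. We show that the estimators can instead be read off one identity: when the population is weighted by $e^{tW_i}$, where $W_i$ is a latent coordinate, the link-transformed mean of every variable is an affine function of $t$ whose slope is a latent covariance. The values at $t = 0, \pm 1$ and the derivative at $t = 0$ yield the whole theorem. The only Gaussian integral needed is the moment generating function.
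\end{abstract}

\section{Introduction}

\subsection{The problem and past approaches}

Principal component analysis (PCA) starts from a covariance matrix, and for data of mixed type a natural choice is the covariance matrix of an underlying Gaussian vector. The MTPCA method of \cite{hv2026} estimates this matrix from the first two sample moments of conditionally normal, exponential, Poisson and Bernoulli variables. The method rests on their Theorem~1, which lists seventeen explicit estimators and asserts their consistency.

Several parts of the problem had been treated before. \cite{aitchison1989} gave the moments of the Poisson-log normal distribution, and \cite{virta2023} inverted such formulas to obtain a PCA for count data. \citet[Example~2]{ekvall2022} list the moments of a joint normal and Poisson model, and \cite{delporte2022} derive the observable correlations in a joint normal and probit model.

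The only proof of the full theorem that we know of is the original one, which has three stages. First, four Gaussian integrals are obtained by partial integration, an orthogonal change of variables, completion of a square and the table of \cite{owen1980}. Second, these are used to evaluate four means and twelve second moments, type by type and pair by pair. Third, the resulting equations are solved for the parameters, after which the law of large numbers applies.

\subsection{Our contributions}

We give a proof in which no second moment has to be evaluated. Let $W \sim \mathrm{N}_p(\mu, \Sigma)$ be the latent vector and $M_j$ the conditional mean of the $j$th observed variable. For an explicit link function $h_j$, we show that
\begin{align}\label{eq:idea}
    t \mapsto h_j\left( \frac{\E(e^{tW_i} M_j)}{\E(e^{tW_i})} \right) \quad \text{is an affine function with slope } \sigma_{ij}.
\end{align}
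The type of the $i$th variable plays no role in \eqref{eq:idea}. It only determines where the slope can be observed: between $t = -1$ and $t = 0$ for an exponential variable, between $t = 0$ and $t = 1$ for a Poisson variable, and as the derivative at $t = 0$ for a normal variable.

This simplifies the proof in three ways. The integrals for pairs of types are replaced by three univariate means, for the identity, exponential and probit responses. The variances of the non-binary variables are the case $i = j$ and need no integrals of their own. Finally, each covariance appears already solved for, so there is no system of moment equations to invert.

The ingredients of \eqref{eq:idea} are classical. That exponential weighting translates a Gaussian law is the elementary case of the theorem of \cite{cameron1944}, and the derivative of this fact is the lemma of \cite{stein1981}; see \cite{lowther2021} for an exposition of such ways to avoid normal integrals. The closest statistical use that we know of is by \citet[Theorem~1]{coeurjolly2017}, who identify the Palm distributions of log Gaussian Cox processes through this translation. It also occurs, as the completion of a square, in one of the four integrals of \cite{hv2026}. That the identity, log and probit links keep their form under Gaussian mixing is well known for mixed models \citep{zeger1988, heagerty2000}. Our contribution is to combine the two facts into one identity that contains the entire theorem. We prove both facts in the form needed.

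\subsection{Structure of the note}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:estimation} states the theorem. Section~\ref{sec:discussion} comments on the scope of the argument. The complete proof is in Appendix~\ref{sec:proofs}.

\section{The MTPCA estimators}

\subsection{Model}\label{sec:model}

Let $W \sim \mathrm{N}_p(\mu, \Sigma)$, where $\Sigma = (\sigma_{ij})$ is positive semi-definite, and write $\sigma_j^2 := \sigma_{jj}$. Given $W$, the observed variables $X_j$, $j = 1, \ldots, p$, are independent, and each has one of the following distributions:
\begin{align}\label{eq:model}
\begin{aligned}
    &\text{type 1:} \quad \mathrm{N}(W_j, \tau_j^2), &\qquad &\text{type 2:} \quad \mathrm{Exp}(e^{W_j}), \\
    &\text{type 3:} \quad \mathrm{Poi}(e^{W_j}), &\qquad &\text{type 4:} \quad \mathrm{Ber}(\Phi(W_j)).
\end{aligned}
\end{align}
The exponential distribution is parametrized by its rate, and $\Phi$ and $\varphi$ denote the standard normal distribution function and density. As in the original theorem, the $\tau_j^2$ are known. \cite{hv2026} take $W = \mu + UZ$ with $Z \sim \mathrm{N}_d(0, \Lambda)$ and $U^\top U = I_d$. Conditioning on $Z$ is then the same as conditioning on $W$, so their model is the case $\Sigma = U \Lambda U^\top$.

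A binary variable has only one free marginal moment, so its two latent parameters must be tied together. The condition used in MTPCA is equivalent to the following.

\begin{idconst}\label{id:binary}
Every variable $X_j$ of type 4 has $\mu_j^2/(1 + \sigma_j^2) = \sigma_j^2$.
\end{idconst}

The letters $i, j$ always index coordinates. In keeping with the original statement, a numeral subscript refers to an arbitrary variable of that \emph{type}, and a primed numeral to a different variable of the same type. For example, $\sigma_{33'}$ is the latent covariance of two Poisson variables.

\subsection{Consistency of the parameter estimators}\label{sec:estimation}

A bar denotes the average over $n$ independent observations from model \eqref{eq:model}. Below is Theorem~1 of \cite{hv2026}, with the estimators grouped according to how they arise from \eqref{eq:idea}.

\begin{theorem}\label{theo:main}
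Let Identifiability constraint~\ref{id:binary} hold, and put $\hat q := \Phi^{-1}(\overline{X_4})$ and $\hat c := \sqrt{1 + \hat q^2}$. Almost surely, each of the following estimators is defined for all large $n$ and converges to the corresponding parameter as $n \to \infty$.

\smallskip
\noindent\textup{(a)} The means and the binary variance:
\begin{gather*}
    \hat\mu_1 := \overline{X_1}, \qquad \hat\mu_4 := \hat c\, \hat q, \qquad \hat\sigma_4^2 := \hat q^2, \\
    \hat\mu_2 := -2 \log \overline{X_2} + \tfrac12 \log\bigl( \overline{X_2^2}/2 \bigr), \qquad
    \hat\mu_3 := 2 \log \overline{X_3} - \tfrac12 \log\bigl( \overline{X_3^2} - \overline{X_3} \bigr).
\end{gather*}
\textup{(b)} The entries of $\Sigma$ involving type 2 or 3, but not type 1:
\begin{gather*}
    \hat\sigma_2^2 := \log\bigl( \overline{X_2^2}/2 \bigr) - 2 \log \overline{X_2}, \qquad
    \hat\sigma_3^2 := \log\bigl( \overline{X_3^2} - \overline{X_3} \bigr) - 2 \log \overline{X_3}, \\
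    \hat\sigma_{22'} := \log \frac{\overline{X_2 X_{2'}}}{\overline{X_2}\; \overline{X_{2'}}}, \qquad
    \hat\sigma_{33'} := \log \frac{\overline{X_3 X_{3'}}}{\overline{X_3}\; \overline{X_{3'}}}, \qquad
    \hat\sigma_{23} := -\log \frac{\overline{X_2 X_3}}{\overline{X_2}\; \overline{X_3}}, \\
    \hat\sigma_{24} := \hat c \left\{ \hat q - \Phi^{-1}\left( \frac{\overline{X_2 X_4}}{\overline{X_2}} \right) \right\}, \qquad
    \hat\sigma_{34} := \hat c \left\{ \Phi^{-1}\left( \frac{\overline{X_3 X_4}}{\overline{X_3}} \right) - \hat q \right\}.
\end{gather*}
\textup{(c)} The entries of $\Sigma$ involving type 1:
\begin{gather*}
    \hat\sigma_1^2 := \overline{X_1^2} - \tau_1^2 - \overline{X_1}^{\,2}, \qquad
    \hat\sigma_{11'} := \overline{X_1 X_{1'}} - \overline{X_1}\; \overline{X_{1'}}, \\
    \hat\sigma_{12} := -\frac{\overline{X_1 X_2} - \overline{X_1}\; \overline{X_2}}{\overline{X_2}}, \qquad
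    \hat\sigma_{13} := \frac{\overline{X_1 X_3} - \overline{X_1}\; \overline{X_3}}{\overline{X_3}}, \qquad
    \hat\sigma_{14} := \hat c\, \frac{\overline{X_1 X_4} - \overline{X_1}\; \overline{X_4}}{\varphi(\hat q)}.
\end{gather*}
\end{theorem}

Group (a) comes from the value of \eqref{eq:idea} at zero, group (b) from its increments and group (c) from its derivative. This also gives the formulas a direct meaning. In $\hat\sigma_{34}$, for instance, the ratio $\overline{X_3 X_4}/\overline{X_3}$ is the success rate when every subject is counted $X_3$ times. In the population, this weighting moves the latent mean of the binary variable by exactly $\sigma_{34}$, and the estimator measures the displacement on the probit scale.

\section{Discussion}\label{sec:discussion}

We derived the MTPCA estimators without first tabulating the moments of the model. The table is nevertheless available: solving equations \eqref{eq:a}--\eqref{eq:c} of the appendix for $\alpha_j$ and $\beta_{ij}$, and using \eqref{eq:observable}, returns all sixteen formulas of the auxiliary Theorem~3 of \cite{hv2026}. These equations do not depend on the identifiability constraint.

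The proof also indicates why the covariance of two binary variables is missing from the theorem. The slope in \eqref{eq:idea} is read off through a variable whose conditional mean is either one of the weights $e^{tW_i}$ or their derivative $W_i$ at zero, and $\Phi(W_i)$ is neither. MTPCA estimates this covariance by solving a separate implicit equation. That step, like the prediction of the component scores, is not part of Theorem~\ref{theo:main}, and we have not considered it here.

\appendix

\section{Auxiliary identity and proofs}\label{sec:proofs}

The following table lists the conditional mean $M_j := \E(X_j \mid W)$ and defines a link $h_j$ on an open interval, together with a constant $\eps_j$. We write $\dot h_j$ for the derivative of $h_j$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
type & $M_j$ & $h_j(x)$ & domain of $h_j$ & $\eps_j$ \\
\midrule
1 & $W_j$ & $x$ & $\mathbb{R}$ & $0$ \\
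2 & $e^{-W_j}$ & $-\log x$ & $(0, \infty)$ & $-1$ \\
3 & $e^{W_j}$ & $\log x$ & $(0, \infty)$ & $1$ \\
4 & $\Phi(W_j)$ & $(1 + \sigma_j^2)^{1/2}\, \Phi^{-1}(x)$ & $(0, 1)$ & $0$ \\
\bottomrule
\end{tabular}
\end{center}
In all cases $|M_j| \le e^{|W_j|}$, and $W$ has exponential moments of every order. Hence the expectations below are finite, and dominated convergence allows us to differentiate them in $t$.

\begin{lemma}\label{lem:identity}
Fix coordinates $i, j$, possibly equal. For $t \in \mathbb{R}$, let $\mathrm{P}_t$ be the probability measure with expectation $\E_t(Y) := \E(e^{tW_i} Y)/\E(e^{tW_i})$. Then $\E_t(M_j)$ lies in the domain of $h_j$, and
\begin{align}\label{eq:identity}
    h_j\{ \E_t(M_j) \} = \mu_j + \tfrac12 \eps_j \sigma_j^2 + t \sigma_{ij}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Put $m := \mu_j + t\sigma_{ij}$. By the Gaussian moment generating function,
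\begin{align*}
    \E_t(e^{sW_j}) = \frac{\E(e^{tW_i + sW_j})}{\E(e^{tW_i})} = e^{sm + s^2 \sigma_j^2/2}, \qquad s \in \mathbb{R},
\end{align*}
so $W_j \sim \mathrm{N}(m, \sigma_j^2)$ under $\mathrm{P}_t$. Thus $\E_t(M_j)$ equals $m$ for type 1 and $e^{\eps_j m + \sigma_j^2/2}$ for types 2 and 3. For type 4, take $N$ standard normal and independent of $W_j$ under $\mathrm{P}_t$. Then
\begin{align*}
    \E_t(M_j) = \mathrm{P}_t(N - W_j \le 0) = \Phi\bigl\{ m/(1 + \sigma_j^2)^{1/2} \bigr\}.
\end{align*}
Applying $h_j$ gives $m + \eps_j \sigma_j^2/2$ in each case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\alpha_j := \E(M_j)$ and $\beta_{ij} := \E(M_i M_j)$. At $t = 0$, identity \eqref{eq:identity} reads
\begin{align}\label{eq:a}
    \mu_j = h_j(\alpha_j) - \tfrac12 \eps_j \sigma_j^2.
\end{align}
If $i$ is of type 2 or 3, the weight $e^{tW_i}$ at $t = \eps_i$ is $M_i$. Subtracting \eqref{eq:identity} at $t = 0$ from \eqref{eq:identity} at $t = \eps_i$ therefore gives
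\begin{align}\label{eq:b}
    \sigma_{ij} = \eps_i \{ h_j(\beta_{ij}/\alpha_i) - h_j(\alpha_j) \}.
\end{align}
If $i$ is of type 1, then $W_i = M_i$, and by the quotient rule $\E_t(M_j)$ has derivative $\beta_{ij} - \alpha_i \alpha_j$ at $t = 0$. Differentiating \eqref{eq:identity} there gives
\begin{align}\label{eq:c}
    \sigma_{ij} = \dot h_j(\alpha_j) (\beta_{ij} - \alpha_i \alpha_j).
\end{align}

The only unknown in the links is $\sigma_4^2$. By \eqref{eq:a}, the number $q := \Phi^{-1}(\alpha_4)$ equals $\mu_4/(1 + \sigma_4^2)^{1/2}$, so Identifiability constraint~\ref{id:binary} says that $\sigma_4^2 = q^2$. Hence $h_4 = c\, \Phi^{-1}$ with $c := \sqrt{1 + q^2}$.

The remaining quantities are moments of the data. Conditional independence, together with the conditional variances $\tau_j^2$, $M_j^2$, $M_j$ of types 1, 2, 3, shows that
\begin{align}\label{eq:observable}
    \alpha_j = \E(X_j), \qquad \beta_{ij} = \E(X_i X_j) \ \ (i \ne j), \qquad
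    \beta_{jj} = \begin{cases}
        \E(X_j^2 - \tau_j^2) & \text{for type 1}, \\
        \E(X_j^2/2) & \text{for type 2}, \\
        \E(X_j^2 - X_j) & \text{for type 3}.
    \end{cases}
\end{align}

The estimators in the theorem are now \eqref{eq:a}--\eqref{eq:c} and $\sigma_4^2 = q^2$, with the expectations in \eqref{eq:observable} replaced by sample averages. Explicitly:
\begin{itemize}
    \item Group (c) is \eqref{eq:c}, where $\dot h_j(\alpha_j) = 1,\ -1/\alpha_j,\ 1/\alpha_j,\ c/\varphi(q)$ for the four types.
    \item Group (b) is \eqref{eq:b}, whose right-hand side is $\eps_i \eps_j \log\{ \beta_{ij}/(\alpha_i \alpha_j) \}$ for $j$ of type 2 or 3 (including $j = i$), and $\eps_i c \{ \Phi^{-1}(\beta_{ij}/\alpha_i) - q \}$ for $j$ of type 4.
    \item Group (a) is $\sigma_4^2 = q^2$ and \eqref{eq:a}. The latter reads $\mu_1 = \alpha_1$, $\mu_4 = cq$ and, using the variances in group (b), $\mu_j = \eps_j (2 \log \alpha_j - \tfrac12 \log \beta_{jj})$ for types 2 and 3.
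\end{itemize}
By Lemma~\ref{lem:identity}, the arguments of $h_j$ and $\dot h_j$ in \eqref{eq:a}--\eqref{eq:c} lie in their open domain, and $\alpha_i > 0$ for types 2 and 3. Each formula is therefore defined and continuous in a neighbourhood of the true moments. The sample averages converge to these moments almost surely by the strong law of large numbers, which proves the theorem.
\end{proof}

\end{document}
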